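# THE WORST CASE COST OF FIXED PARTITIONS IN THE JOINT REPLENISHMENT PROBLEM WITH SUBMODULAR SETUP COSTS

Claude

*Autonomous unpublished manuscript*

We consider multi-item inventory systems with constant demand rates, linear holding costs, no backlogging and a monotone, submodular joint setup cost. A fixed partition strategy splits the items into groups, each with its own reorder interval and its own setups. Federgruen and Zheng (1992) showed that the best such strategy can cost 20% more than the best power-of-two policy, and left the worst case gap open. We prove that the worst case ratio is exactly $\sqrt{3/2}=1.2247\ldots$. Against the best integer ratio policy, and against the minimum cost over all policies, it is exactly $\gamma=\min_{r>1}\sqrt{r-1}/\ln r=1.2426\ldots$. Partitions that meet these bounds can be computed in polynomial time. The ratio $\gamma$ is approached by systems whose items are the divisors of a large integer. The same systems show that the 2% guarantee for power-of-two policies does not improve, even relative to the true minimum cost, if the items may first be split into separately charged groups with different base periods.

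---

When items share setup costs, a good replenishment plan has to make their orders coincide. Optimal plans can be very irregular, so planners usually choose from a restricted class. Three classes are in common use.

**Fixed Partitions.** The items are divided into groups. Each group is always ordered as a whole, at its own constant interval, and pays for its own setups.

**Integer Ratio Policies.** Each item has a constant reorder interval, an integer multiple of a common base period. Items that fall due together share one order.

**Power-of-Two Policies.** These are the integer ratio policies in which the ratio of any two intervals is a power of two.

Fixed partitions are the easiest to administer, since an item always appears in the same order and no group needs to know the schedule of another. This paper determines how much that convenience can cost.

For monotone, submodular setup costs, Federgruen and Zheng (1992) proved that a power-of-two policy with a freely chosen base period comes within a factor

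$$\rho=\frac1{\sqrt2\,\ln 2}=1.0201\ldots$$

of a lower bound $c^*$ on the minimum cost. Their last section gives systems in which the best fixed partition asymptotically costs $\sqrt{3/2}\,c^*$, and hence about 20% more than the best power-of-two policy, or worse. They give no upper bound, and they pose the worst case gap between the two classes as an open question.

Our first contribution is to answer this question. The best fixed partition costs at most $\sqrt{3/2}$ times as much as any power-of-two policy. This bound needs only monotonicity, and it is tight for submodular costs.

Our second and main contribution is the exact worst case ratio against *all* policies. For monotone, submodular costs it is

$$\gamma=\min_{r>1}\frac{\sqrt{r-1}}{\ln r}=1.2426\ldots,$$

and the same value applies against integer ratio policies. The upper bound is short. The lower bound requires systems with two conflicting features. The ideal reorder intervals should be spread finely, and the items so interdependent that no partition can separate them cheaply. Yet some policy must give every item its ideal interval without wasting a setup. We obtain both by indexing the items by the divisors of an integer. To bound the cost of every partition, we prove an inequality for sets of numbers that are closed under division by small integers.

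Third, we consider *hybrid* policies, which apply a separate power-of-two policy, with its own base period, to each group of a partition. This class contains both fixed partitions and power-of-two policies, and it is optimal for separable costs. We show that for submodular costs its worst case ratio to the true minimum cost is still exactly $\rho$.

All our lower bounds are limits as the number of items grows, and the divisor systems are very large. The upper bounds apply in particular to the classical structure with one major setup cost and additive minor setup costs. We do not claim that the fixed partition or hybrid constants are tight for that structure.

Section 1 introduces the model. Section 2 gives a grouping procedure and the upper bounds. Section 3 settles the comparison with power-of-two policies, Section 4 the comparison with optimal policies, and Section 5 treats hybrids. Two analytical lemmas are proved in the appendices.

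We close this introduction with the related literature. Chakravarty, Orlin and Rothblum (1982, 1985) find optimal partitions by a shortest path computation for special cost structures, and our procedure uses their idea as its last step. Rosenblatt and Kaspi (1985) study partitions under general cost structures, for which Queyranne (1987) gives an exact $O(3^n)$ algorithm. Van Eijs, Heuts and Kleijnen (1992) compare fixed partitions with integer ratio policies by simulation, under the names direct and indirect grouping. For vehicle routing costs, fixed partitions are analyzed by Anily and Federgruen (1990), Chan, Federgruen and Simchi-Levi (1998), and Anily and Bramel (2004). Fukunaga, Nikzad and Ravi (2014) relate the optimal values of several classes of periodic routing policies. For submodular costs we know of no earlier improvement on the example of Federgruen and Zheng.

The power-of-two guarantees originate with Jackson, Maxwell and Muckstadt (1985) and Roundy (1985, 1986). Queyranne (1985) introduced submodular setup costs. Our upper bounds use a randomly shifted geometric grid, a standard device; see Goemans and Kleinberg (1998) and, for lot sizing, Teo and Bertsimas (2001). Segev (2025) gives an approximation scheme for unrestricted policies under the classical cost structure. Cheung et al. (2016) and Levi, Perakis and Zhang (2026) study submodular costs in a different model, with a finite horizon and time-varying demands.

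## 1. THE MODEL: POLICY CLASSES AND A LOWER BOUND

Let $N$ be a set of $n$ items. Demands occur at constant rates and are met without backlogging. Lead times and starting inventories are zero. If item $i$ is ordered every $T_i$ time units, its average holding cost is $H_iT_i$, where $H_i>0$. Write $H(S)=\sum_{i\in S}H_i$.

An order for a set $S$ costs $K(S)$. Throughout, $K(\emptyset)=0$, $K(\{i\})>0$, and $K$ is *monotone*: $K(S)\le K(S')$ for $S\subseteq S'$. It is *submodular* if

$$K(S\cup S')+K(S\cap S')\le K(S)+K(S')\qquad (S,S'\subseteq N).$$

A group $G$ that is ordered every $\tau$ time units costs $K(G)/\tau+H(G)\tau$ per unit time. Each group may choose any $\tau>0$, so the best fixed partition costs

$$C^F=\min_{\mathcal G}\sum_{G\in\mathcal G}2\sqrt{K(G)H(G)},\tag{1}$$

where $\mathcal G$ ranges over the partitions of $N$. As in Federgruen and Zheng, different groups are charged separately even when their orders happen to coincide.

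A *power-of-two vector* has components $T_i=2^{m_i}T_L$, with integers $m_i$ and a base period $T_L>0$. The corresponding policy orders item $i$ at times $0,T_i,2T_i,\ldots$. We use the following infima of long-run average cost:

- $C^P$, over power-of-two policies with any base period;
- $C^I$, over integer ratio policies with any base period;
- $C^H$, over hybrid policies, the groups again being charged separately;
- $C^*$, over all feasible policies.

Given any positive vector $\mathbf T$, number the items so that $T_1\le\cdots\le T_n$, and put

$$k_i=K(\{1,\ldots,i\})-K(\{1,\ldots,i-1\}),\tag{2}$$

$$K[\mathbf T]=\sum_i k_i/T_i,\qquad H[\mathbf T]=\sum_iH_iT_i,\qquad c(\mathbf T)=K[\mathbf T]+H[\mathbf T].$$

These three quantities do not depend on how ties are broken. We use two results of Federgruen and Zheng (1992; equation (1), Lemma 1, and Theorems 2 and 4).

**Fact 1.** *The policy given by a power-of-two vector $\mathbf T$ has average cost $c(\mathbf T)$.*

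**Fact 2.** *Let $K$ be submodular. Then $c^*=\min_{\mathbf T>0}c(\mathbf T)$ is attained, and a minimizer can be found with at most $2n-1$ submodular function minimizations. Moreover,*

$$C^*\ge c^*=\max\Big\{\sum_i2\sqrt{x_iH_i}:\ \mathbf x\ge0,\ \sum_{i\in S}x_i\le K(S)\text{ for all }S\subseteq N\Big\}.$$

For submodular $K$, merging simultaneous orders does not increase their cost. Hence

$$c^*\le C^*\le C^I\le C^P,\qquad C^*\le C^H\le\min\{C^F,C^P\}.\tag{3}$$

Finally, the minimum that defines $\gamma$ is attained at the unique root $r_0>1$ of $\ln r=2(r-1)/r$. Let $b=\sqrt{r_0-1}$. Then

$$\gamma\ln r_0=b,\qquad 2\gamma=b+1/b,\qquad 2\gamma b=r_0.\tag{4}$$

Numerically, $r_0=4.92155\ldots$, $b=1.98029\ldots$ and $\gamma=1.24263\ldots$.

## 2. A GROUPING PROCEDURE: TWO UPPER BOUNDS

The following procedure turns any positive vector $\mathbf T$ into a partition.

**CGP: Consecutive Grouping Procedure**

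*Step 1.* Number the items so that $T_1\le\cdots\le T_n$.

*Step 2.* For $0\le i<j\le n$, give arc $(i,j)$ the length $2\sqrt{K(G)H(G)}$, where $G=\{i+1,\ldots,j\}$.

*Step 3.* Find a shortest path from $0$ to $n$, and return the groups that correspond to its arcs.

CGP needs $O(n^2)$ operations and evaluations of $K$. To analyze it, fix $r>1$ and a random number $u>0$. Let $\sigma(t)$ be the smallest point of the grid $\{ur^j:j\in\mathbb Z\}$ that is at least $t$.

**Lemma 1.** *Suppose that for every $i$ the ratio $\sigma(T_i)/T_i$ has the distribution of the same random variable $X$. Then the partition returned by CGP costs at most*

$$\Big(\frac r{r-1}\,E[X]\,E[X^{-1}]\Big)^{1/2}c(\mathbf T).$$

**Proof.** Fix $\lambda>0$. Form the groups $G_j=\{i:\sigma(T_i)=ur^j\}$ and order $G_j$ every $\lambda ur^j$ time units. These groups are consecutive, so CGP does at least as well. By monotonicity and (2),

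$$K(G_j)\le K(\{i:T_i\le ur^j\})=\sum_{i:\,T_i\le ur^j}k_i.$$

Divide by $\lambda ur^j$ and sum over $j$. The coefficient of each $k_i$ is a geometric series, so the total average cost is at most

$$\frac r{r-1}\sum_i\frac{k_i}{\lambda\sigma(T_i)}+\lambda\sum_iH_i\sigma(T_i).\tag{5}$$

The expectation of (5) is

$$\frac r{r-1}\,\frac{E[X^{-1}]\,K[\mathbf T]}{\lambda}+\lambda E[X]\,H[\mathbf T].$$

Minimize over $\lambda$ and use $2\sqrt{K[\mathbf T]H[\mathbf T]}\le c(\mathbf T)$. ∎

**Theorem 1.** (Upper Bounds)

a. *Let $K$ be monotone. Applied to a power-of-two vector $\mathbf T$, CGP returns a partition of cost at most $\sqrt{3/2}\,c(\mathbf T)$. Hence $C^F\le\sqrt{3/2}\,C^H\le\sqrt{3/2}\,C^P$.*

b. *Let $K$ be monotone and submodular. Applied to a minimizer of $c$, CGP returns a partition of cost at most $\gamma c^*$. Hence $C^F\le\gamma C^*$.*

**Proof.** For part a, take $r=4$, and let $u$ be $T_L$ or $2T_L$ with equal probability. Then $X$ is $1$ or $2$ with equal probability, and

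$$\frac r{r-1}E[X]E[X^{-1}]=\frac43\cdot\frac32\cdot\frac34=\frac32.$$

The comparison with $C^H$ follows by applying this bound and Fact 1 within each group of a hybrid policy.

For part b, let $u=r^U$ with $U$ uniform on $[0,1)$. Then $\log_rX$ is uniform on $[0,1)$, so

$$E[X]=\frac{r-1}{\ln r},\qquad E[X^{-1}]=\frac{r-1}{r\ln r}.\tag{6}$$

The factor in Lemma 1 equals $\sqrt{r-1}/\ln r$. Take $r=r_0$. ∎

Submodular functions can be minimized in polynomial time (Grötschel, Lovász and Schrijver 1981). Part b therefore gives a polynomial algorithm whose partition is within a factor $\gamma$ of $C^*$, and so also of $C^F$. For submodular $K$, an optimal power-of-two vector for part a is supplied by the two-stage algorithm of Federgruen and Zheng.

**Remark.** When $r=2$, the numbers $\lambda\sigma(T_i)$ form a power-of-two vector that is ordered in the same way as $\mathbf T$. Its cost is (5) without the factor $r/(r-1)$. By (6), $E[X]E[X^{-1}]=\rho^2$. This is the usual randomized derivation of the known bound

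$$C^P\le\rho\,c^*\qquad\text{for submodular }K.\tag{7}$$

## 3. FIXED PARTITIONS VERSUS POWER-OF-TWO POLICIES

The next example is that of Federgruen and Zheng with the base 3 replaced by 2.

**Example 1.** Let $N=\{1,\ldots,n\}$, $H_i=2^{-i}$, and $K(S)=\max_{i\in S}2^{i+1}$ for $S\ne\emptyset$. This function is monotone and submodular.

**Theorem 2.** *Over all systems with monotone, submodular setup costs,*

$$\sup C^F/C^P=\sqrt{3/2}.$$

*The same value results if the base period of the power-of-two policies is prescribed.*

**Proof.** Theorem 1a gives the upper bound. In Example 1, the vector $T_i=2^i$ has $K[\mathbf T]=n+1$ and $H[\mathbf T]=n$. Thus $C^P\le2n+1$.

If a group $G$ has $m$ members and the largest is $j$, then

$$K(G)H(G)\ge2^{j+1}\sum_{l=0}^{m-1}2^{-(j-l)}=2(2^m-1)\ge\tfrac32m^2.$$

For $m=1,2,3$ the last inequality reads $2\ge1.5$, $6\ge6$ and $14\ge13.5$. Each further increase of $m$ more than doubles the left side and multiplies the right side by at most $16/9$.

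By (1), $C^F\ge2n\sqrt{3/2}$. Let $n\to\infty$. The vector above has base period 1, and a change of time unit turns this into any prescribed base period. ∎

## 4. FIXED PARTITIONS VERSUS OPTIMAL POLICIES: DIVISOR SYSTEMS

In Example 1, an order for an item incurs the setup costs of all faster items. No setup is wasted, because each ideal interval divides the next. We now keep only those dependencies that respect divisibility. This allows the ideal intervals to be spaced much more finely.

**Example 2.** Fix integers $q\ge6$ and $R\ge1$. Let $P$ be the product of the primes not exceeding $q$, and let $p$ be their number. The items of the *divisor system* $\mathcal D(q,R)$ are the $n=(R+1)^p$ positive divisors of $P^R$. For $S\subseteq N$, let $D(S)$ be the set of positive integers that divide some member of $S$. Put

$$H_s=\frac1s,\qquad K(S)=\sum_{d\in D(S)}d.$$

Thus a charge $d$ is paid whenever an order contains a multiple of $d$. This is a family cost structure in the sense of Roundy (1986). It is a weighted coverage function, and hence monotone and submodular.

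**Lemma 2.** *In every divisor system, $c^*=C^*=C^I=2n$.*

**Proof.** Since $S\subseteq D(S)$, the vector $x_s=s$ is feasible in Fact 2. Hence $c^*\ge2n$.

Now order each item $s$ at times $0,s,2s,\ldots$. The order at time $t$ is $\{s\in N:s\mid t\}$, and this set contains all divisors of its members. The charge $d$ is therefore paid exactly once every $d$ time units. The average setup cost is $n$, and so is the average holding cost. Hence $C^I\le2n$, and (3) completes the proof. ∎

We must show that every partition costs nearly $2\gamma$ per item. The groups need not be consecutive: they could, for example, be formed according to prime factorizations. The next lemma deals with this possibility. It says that a finite set either samples a periodic function evenly, or has many points just outside it that are reached by small integer divisions.

Let $\ell=\ln2$. Call $\psi:\mathbb R\to\mathbb R$ *$(\omega,\kappa)$-regular* if:

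1. $\psi$ has period $\ell$, and its integral over a period is zero;
2. its oscillation, $\max\psi-\min\psi$, is at most $\omega$;
3. $\psi(z)-\kappa z^2/2$ is concave.

Condition 3 holds if $\psi$ is continuous and piecewise smooth, $\psi''\le\kappa$ on each piece, and the slope drops at every corner.

Let $A$ be a finite subset of the line $\mathbb R$ or of the circle $\mathbb R/\ell\mathbb Z$. In the same space, define its *boundary*

$$\partial_qA=\{y\notin A:\ y+\ln m\in A\text{ for some odd positive integer }m\le q\}.$$

For $y\in\partial_qA$, let $m(y)$ be the least such $m$. Note that $m(y)\ge3$.

**Lemma 3.** (The Averaging Lemma) *Let $\psi$ be $(\omega,\kappa)$-regular, and let $M\ge1$ and $q\ge2M$ be integers. For odd $m$ define*

$$w(m)=\begin{cases}\omega+\eta,&m<2M,\\ 4M\eta/m,&m>2M,\end{cases}\qquad\text{where }\ \eta=\frac{\kappa}{3M(2M+1)}.$$

*Then every finite subset $A$ of the line or the circle satisfies*

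$$\Big|\sum_{z\in A}\psi(z)\Big|\le\sum_{y\in\partial_qA}w(m(y))+\frac{2\kappa}{q^2}|A|.$$

The proof is in Appendix A. We apply the lemma to a function built from

$$g(t)=t-(2\gamma-1/t)^+,\qquad Q(u)=\sum_{j\ge0}g(2^{-j}u)\qquad(t,u>0),$$

where $x^+=\max\{x,0\}$. The following properties are verified in Appendix B.

**Lemma 4.**

a. *If $0<u\le4/5$, then $Q(u)\ge\min\{2u,\,0.32\}$.*

b. *There is a $(0.19,\,8)$-regular function $\psi$ such that $Q(u)\ge\psi(\ln u)$ for all $u>4/5$.*

We can now prove the inequality on which the lower bound rests.

**Lemma 5.** (The Divisor Inequality) *Let $q\ge6$ be an integer. Let $D$ be a set of positive reals with finite sum, such that $t/m\in D$ for all $t\in D$ and all positive integers $m\le q$. Then every finite $S\subseteq D$ satisfies*

$$\Big(1+\frac{10}{q^2}\Big)\Big(\sum_{t\in D}t\Big)\Big(\sum_{s\in S}\frac1s\Big)\ge\gamma^2|S|^2.$$

**Proof.** It suffices to show, for all such $D$ and $S$, that

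$$\Big(1+\frac{10}{q^2}\Big)\sum_{t\in D}t+\sum_{s\in S}\frac1s\ge2\gamma|S|.\tag{8}$$

Indeed, the hypotheses are preserved when $D$ and $S$ are multiplied by a common positive factor. Minimizing the left side of (8) over this factor gives the lemma.

Only finitely many members of $D$ exceed any given positive number, and $g(t)=t$ for small $t$. All sums below therefore converge absolutely. By the definition of $g$,

$$\sum_{t\in D}t+\sum_{s\in S}\Big(\frac1s-2\gamma\Big)\ge\sum_{t\in D}g(t).\tag{9}$$

Classify the members of $D$ by the value of $\ln t$ in $\mathbb R/\ell\mathbb Z$. Each class $z$ that occurs has a largest member $u_z$. Since $D$ is closed under halving, the class is exactly $\{u_z,u_z/2,u_z/4,\ldots\}$. Thus

$$\sum_{t\in D}g(t)=\sum_zQ(u_z),\qquad\sum_{t\in D}t=\sum_z2u_z.$$

Let $A=\{z:u_z>4/5\}$. This set is finite, and

$$|A|\le\frac58\sum_{t\in D}t.\tag{10}$$

Apply Lemma 3 on the circle, with the function $\psi$ of Lemma 4b and $M=3$. Here $\eta=8/63$, so that

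$$w(3)=w(5)=0.19+\tfrac8{63}<0.32,\qquad w(m)=\frac{32}{21m}<\frac{8}{5m}\quad(m\ge7).$$

Since $8/25=0.32$, we have $w(m)\le\min\{8/(5m),\,0.32\}$ for every odd $m\ge3$.

Consider $y\in\partial_qA$. Put $m=m(y)$ and $z=y+\ln m\in A$. The number $u_z/m$ belongs to $D$ and lies in class $y$. Hence this class occurs, and $4/(5m)<u_y\le4/5$. Lemma 4a gives $Q(u_y)\ge w(m)$.

Every other class outside $A$ has $Q(u_z)\ge0$, again by Lemma 4a. Using Lemma 4b for the classes in $A$, and then Lemma 3 and (10), we obtain

$$\sum_zQ(u_z)\ge\sum_{z\in A}\psi(z)+\sum_{y\in\partial_qA}w(m(y))\ge-\frac{16}{q^2}|A|\ge-\frac{10}{q^2}\sum_{t\in D}t.$$

Together with (9), this proves (8). ∎

The sets $D(S)$ of Example 2 contain only integers, so they are not closed under division. The difference is negligible for large $R$, because almost all divisors of $P^R$ are divisible by any fixed power of $P$. This is the familiar fact that such divisor sets are almost invariant under multiplication (they are Følner sets).

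**Theorem 3.** (The Fixed Partition Theorem) *For every fixed $q\ge6$, the systems $\mathcal D(q,R)$ satisfy*

$$\liminf_{R\to\infty}\frac{C^F}{C^*}\ge\frac{\gamma}{\sqrt{1+10/q^2}}.$$

*Consequently, over all systems with monotone, submodular setup costs,*

$$\sup\frac{C^F}{C^I}=\sup\frac{C^F}{C^*}=\sup\frac{C^F}{c^*}=\gamma.$$

**Proof.** Let $W$ be the set of positive integers with no prime factor above $q$. The sum $\sum_{m\in W}1/m$ is a finite product of convergent geometric series. Therefore

$$\epsilon_a=\sum_{m\in W,\ m\nmid P^a}\frac1m\longrightarrow0\qquad(a\to\infty).$$

Fix a positive integer $a\le R$, and call an item *deep* if it is divisible by $P^a$. There are $(R+1-a)^p$ deep items.

Let $G$ be any group, let $S$ be the set of its deep items, and put

$$D=\{s/m:\ s\in S,\ m\in W\}.$$

If $m\mid P^a$, then $s/m\in D(S)$. Hence

$$\sum_{t\in D}t\le K(S)+\epsilon_a\sum_{s\in S}s\le(1+\epsilon_a)K(G).$$

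The sets $S\subseteq D$ satisfy the hypotheses of Lemma 5, and $\sum_{s\in S}1/s\le H(G)$. It follows that

$$\sqrt{K(G)H(G)}\ge\frac{\gamma|S|}{\sqrt{(1+10/q^2)(1+\epsilon_a)}}.$$

Sum over the groups of an optimal partition and use Lemma 2:

$$\frac{C^F}{C^*}\ge\frac{\gamma}{\sqrt{(1+10/q^2)(1+\epsilon_a)}}\Big(1-\frac a{R+1}\Big)^p.$$

Let $R\to\infty$ and then $a\to\infty$ to obtain the first assertion. Letting $q\to\infty$ and using Lemma 2 shows that all three suprema are at least $\gamma$. By Theorem 1b and (3), none exceeds $\gamma$. ∎

## 5. HYBRID POLICIES: THE 2% BOUND IS TIGHT

The loss of a power-of-two policy comes from rounding all intervals to a single grid. A hybrid policy may use as many grids as it likes, and for separable costs this removes the loss entirely. In a divisor system, however, a group that selects items close to its own grid must pay the charges for their divisors. The Averaging Lemma shows that these charges cancel the gain.

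For a base period $T_L$, define

$$\phi(z)=2\cosh\big(\operatorname{dist}(z-\ln T_L,\ \ell\mathbb Z)\big)-2\rho.$$

For every $s>0$ and every power-of-two multiple $T$ of $T_L$,

$$s/T+T/s\ge2\rho+\phi(\ln s).\tag{11}$$

The mean of $2\cosh x$ on $[-\ell/2,\ell/2]$ is $\sqrt2/\ell=2\rho$. On this interval $2\cosh x$ equals its second derivative and ranges over $[2,\,3/\sqrt2]$. The slope of $\phi$ drops at each corner. Thus $\phi$ is $(3/\sqrt2-2,\ 3/\sqrt2)$-regular.

**Theorem 4.** *For every fixed $q\ge6$, the systems $\mathcal D(q,R)$ satisfy*

$$\liminf_{R\to\infty}\frac{C^H}{C^*}\ge\rho-\frac3{q^2}.$$

*Consequently, over all systems with monotone, submodular setup costs,*

$$\sup C^H/C^I=\sup C^H/C^*=\rho.$$

**Proof.** Let $R\ge q$, and now call an item deep if it is divisible by $P^q$. A deep item is divisible by every positive integer $m\le q$.

Consider one group of a hybrid policy, with base period $T_L$ and intervals $T_s$. Let $S$ be the set of its deep items. For $d\in D(S)$, put

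$$\tau(d)=\min\{T_s:\ s\in S,\ d\mid s\}.$$

The group pays the charge $d$ at least once every $\tau(d)$ time units. Its average cost is therefore at least $\sum_{d\in D(S)}x(d)$, where

$$x(d)=\begin{cases}d/\tau(d)+T_d/d,&d\in S,\\ d/\tau(d),&d\notin S.\end{cases}$$

For $s\in S$ we have $\tau(s)\le T_s$, and so $x(s)\ge s/T_s+T_s/s$.

Let $S_0=\{s\in S:T_s\le5s/3\}$ and $A=\{\ln s:s\in S_0\}$. Apply Lemma 3 on the line, with the function $\phi$ and $M=2$. Here $\eta=1/(10\sqrt2)$, which gives

$$w(3)<0.193,\qquad w(m)<0.566/m\quad(m\ge5).$$

Hence $w(m)\le3/(5m)\le1/5$ for every odd $m\ge3$.

Each $y\in\partial_qA$ equals $\ln d$ for an integer $d=s/m(y)$ with $s\in S_0$. This integer lies in $D(S)\setminus S_0$. We have three estimates:

i. If $d\in S_0$, then $x(d)\ge2\rho+\phi(\ln d)$, by (11).

ii. If $d\in S\setminus S_0$, then $x(d)\ge5/3+3/5>2\rho+1/5$.

iii. If $d\notin S$ and $d=s/m(y)$ as above, then $x(d)\ge d/T_s\ge3/(5m(y))$.

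Estimates ii and iii cover the weight $w(m(y))$ of every boundary point. Adding the estimates and using Lemma 3, we find that the group costs at least

$$2\rho|S|+\sum_{z\in A}\phi(z)+\sum_{y\in\partial_qA}w(m(y))\ge2\Big(\rho-\frac3{q^2}\Big)|S|.$$

Sum over the groups. The fraction of deep items tends to 1 as $R\to\infty$, so Lemma 2 gives the first assertion. The second follows by letting $q\to\infty$ and using (3) and (7). ∎

The restriction to powers of two within each group matters. Chakravarty and Goyal (1986) allow arbitrary integer ratios within groups, and by Lemma 2 that larger class is optimal for divisor systems.

For completeness, we record how much worse than a fixed partition a power-of-two policy can be. This direction needs only the standard separable example.

**Example 3.** Let $K(S)=\sum_{i\in S}2^{i/n}$ and $H_i=2^{-i/n}$ for $i=1,\ldots,n$. Singleton groups give $C^F\le2n$. By (11), a power-of-two policy costs at least $2\rho n+\sum_i\phi(i\ell/n)$. The function $\phi$ has mean zero, and its Lipschitz constant does not depend on $T_L$. The last sum is therefore bounded uniformly in $n$ and $T_L$. With (3) and (7), this gives $C^P/C^F\to\rho$.

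Theorems 1–4, Example 3, (3) and (7) now yield the following.

**Corollary 1.** *Over all systems with monotone, submodular setup costs, the supremum of the ratio of each row cost to each column cost is as shown in Table I.*

**Table I. Exact Worst Case Ratios**

| | $C^F$ | $C^P$ | $C^H$ | $C^I$ | $C^*$ |
|---|---|---|---|---|---|
| Fixed partition, $C^F$ | 1 | $\sqrt{3/2}$ | $\sqrt{3/2}$ | $\gamma$ | $\gamma$ |
| Power-of-two, $C^P$ | $\rho$ | 1 | $\rho$ | $\rho$ | $\rho$ |
| Hybrid, $C^H$ | 1 | 1 | 1 | $\rho$ | $\rho$ |

## APPENDIX A

### Proof of the Averaging Lemma

For a positive integer $L$, the points $\ln L,\ln(L+1),\ldots,\ln(2L)$ span exactly one period. Let $h_m=\ln(1+1/m)$, and consider the trapezoidal rule on these points:

$$(U_Lf)(z)=\frac1\ell\sum_{m=L}^{2L-1}\frac{h_m}2\big[f(z-\ln m)+f(z-\ln(m+1))\big].$$

This is a convex combination of translates of $f$. It therefore preserves conditions 1 and 3 in the definition of regularity.

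**Lemma A1.** *If $f$ satisfies conditions 1 and 3, then the oscillation of $U_Lf$ is at most $\kappa/(8L(L+1))$.*

**Proof.** Convolution with a smooth, compactly supported probability density preserves both conditions, and such convolutions approximate $f$ uniformly. We may thus assume that $f$ is smooth.

Use the classical error formula

$$\frac{\beta-\alpha}2\,[F(\alpha)+F(\beta)]-\int_\alpha^\beta F(x)\,dx=\int_\alpha^\beta\frac{(x-\alpha)(\beta-x)}2\,F''(x)\,dx$$

with $F(x)=f(z-x)$ on each interval $[\ln m,\ln(m+1)]$. Since $f$ has mean zero,

$$(U_Lf)(z)=\frac1\ell\int_{\ln L}^{\ln(2L)}V(x)f''(z-x)\,dx,$$

where $V$ does not depend on $z$ and $0\le V\le h_L^2/8$.

Write $f''=\kappa-\mu$. Then $\mu\ge0$, and periodicity implies that $\mu$ has integral $\kappa\ell$ over a period. Thus $(U_Lf)(z)$ is a constant minus a quantity in $[0,\kappa h_L^2/8]$. Finally, by the Cauchy–Schwarz inequality,

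$$h_L^2=\Big(\int_L^{L+1}\frac{dt}t\Big)^2\le\int_L^{L+1}\frac{dt}{t^2}=\frac1{L(L+1)}.\qquad∎$$

**Proof of Lemma 3.** Put $M_j=2^{j-1}M$ for $j\ge1$. Let $J$ be the largest index with $2M_J\le q$, so that $M_J>q/4$. Define

$$\psi_0=\psi,\quad\psi_j=U_{M_j}\psi_{j-1},\qquad\omega_0=\omega,\quad\omega_j=\frac\kappa{8M_j(M_j+1)}\qquad(j\ge1).$$

By Lemma A1, $\psi_j$ has oscillation at most $\omega_j$. As $\psi_J$ has mean zero,

$$|\psi_J|\le\omega_J\le2\kappa/q^2.$$

Write $f(A)=\sum_{z\in A}f(z)$, and let $B_j=\{y\in\partial_qA:m(y)<2M_j\}$ for $1\le j\le J$. The difference $\psi_{j-1}(A)-\psi_j(A)$ is a convex combination of the numbers

$$\psi_{j-1}(A)-\psi_{j-1}(A-\ln m),\qquad M_j\le m\le2M_j.\tag{12}$$

By periodicity, we may replace $m$ in (12) by its largest odd divisor $m'$, which is less than $2M_j$.

The sets $A$ and $A-\ln m'$ have the same size. After their common points are cancelled, equally many points remain in each, and those remaining in $A-\ln m'$ belong to $B_j$. Pairing the remaining points shows that (12) has absolute value at most $\omega_{j-1}|B_j|$. Summing over $j$ gives

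$$|\psi(A)|\le\sum_{j=1}^J\omega_{j-1}|B_j|+\frac{2\kappa}{q^2}|A|.\tag{13}$$

It remains to show that each $y\in\partial_qA$ contributes at most $w(m(y))$ to the sum in (13). Let $\theta(x)=\kappa/(3x(2x+1))$, so that $\eta=\theta(M)$. For $x>0$,

$$\theta(x)-\theta(2x)=\frac{\kappa(6x+1)}{6x(2x+1)(4x+1)}\ge\frac\kappa{8x(x+1)},$$

because $48x^2+56x+8\ge48x^2+36x+6$. By telescoping, $\sum_{i\ge j}\omega_i\le\theta(M_j)$ for all $j\ge1$.

If $m(y)<2M$, then $y$ contributes at most $\omega+\theta(M)=w(m(y))$.

Otherwise, let $j\ge2$ be the first index with $m(y)<2M_j=4M_{j-1}$. Since $x\theta(x)$ is nonincreasing, $y$ contributes at most

$$\theta(M_{j-1})\le\frac{4M_{j-1}\theta(M_{j-1})}{m(y)}\le\frac{4M\theta(M)}{m(y)}=w(m(y)).\qquad∎$$

## APPENDIX B

### Properties of the Function $Q$

**Proof of Lemma 4.** From the definition of $Q$,

$$Q(u)=2u-\sum_{j\ge0}\big(2\gamma-2^j/u\big)^+,\qquad Q(2u)-Q(u)=g(2u).\tag{14}$$

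a. If $u\le4/5$, then $2/u\ge2.5>2\gamma$, so only the term $j=0$ can be nonzero. Hence

$$Q(u)=\min\{2u,\ 2u+1/u-2\gamma\}.$$

The second expression is at least $2\sqrt2-2\gamma>0.34$.

b. By (4), $g(b)=0$, and so $Q(b/2)=Q(b)$. There is therefore a continuous function $\psi$ of period $\ell$ with

$$\psi(\ln u)=Q(u)\qquad(b/2\le u\le b).$$

*Comparison with $Q$.* For $t\ge1$ we have $g(t)=t+1/t-(b+1/b)$. This is nonpositive on $[1,b]$ and nonnegative on $[b,\infty)$. If $u>b$, then by (14) repeated halving brings $u$ into $[b/2,b]$ without increasing $Q$. If $4/5<u<b/2$, one doubling does the same. Thus $Q(u)\ge\psi(\ln u)$ for all $u>4/5$.

*Mean.* By (4),

$$\int_{b/2}^bQ(u)\frac{du}u=\int_0^bg(t)\frac{dt}t=b-2\gamma\ln(2\gamma b)+2\gamma-\frac1b=2b-2\gamma\ln r_0=0.$$

*Oscillation.* On $[b/2,b]$, the terms $j=0,1$ in (14) are positive and the terms $j\ge3$ vanish. Hence

$$Q(u)=\begin{cases}2u+3/u-4\gamma,&b/2\le u\le2/\gamma,\\ 2u+7/u-6\gamma,&2/\gamma\le u\le b.\end{cases}$$

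Both pieces are convex, so the maximum occurs at an endpoint of a piece. The values there are

$$Q(b/2)=Q(b)=b+6/b-4\gamma<0.040,\qquad Q(2/\gamma)=4/\gamma-5\gamma/2<0.113.$$

The minimum is at least $\min\{2\sqrt6-4\gamma,\ 2\sqrt{14}-6\gamma\}>-0.072$. The oscillation is therefore less than $0.19$.

*Curvature.* With $z=\ln u$, the second derivative of $\psi$ is $Q(u)+4\gamma$ on the first piece and $Q(u)+6\gamma$ on the second. Both are less than $0.113+6\gamma<8$.

At $u=2/\gamma$ the slope drops from $2u-3/u$ to $2u-7/u$. Where one period ends and the next begins, it drops from $2b-7/b>0$ to $b-6/b<0$. Hence $\psi$ is $(0.19,\,8)$-regular. ∎
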